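# INTERVALS OR JOINT SETS: WHAT A CAUSAL OPTIMALITY CERTIFICATE LOSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PAG-CBO certifies an intervention from one interval per action, and so ignores how the responses vary together across causal models. We ask how much this loses against the minimax regret, the best guarantee that any method can give. Suppose every variable except the outcome is manipulable and has at least three values. For a partial ancestral graph (PAG) without bidirected edges, sharp intervals lose at most a factor of three. The same bound holds for every PAG once models are grouped by the parents of the outcome. The bound fails if recommendations may be randomized: a lottery can have nearly zero worst-case regret while every single action has regret nearly one. It also fails if the causal diagram is known. In an instrumental-variable diagram with a secondary outcome, we show that the joint identified sets are, up to closure, exactly the nonempty compact convex subsets of Manski's box. The instrument can even be independent of treatment and outcome.

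## 1 INTRODUCTION

Under hidden confounding, observational data often determine only a range for each intervention response (Manski, 1990). Bellot (2024) derives such ranges from a PAG. PAG-CBO (Anonymous, 2027) turns them into a stopping rule, which certifies a recommendation when the smallest upper bound is within $\epsilon$ of the smallest lower bound. These two bounds may come from different causal models, so the rule could demand experiments after the data have already settled the decision.

For an instrument and a binary treatment, the two responses vary independently when the outcome is binary (Richardson & Robins, 2014) or the instrument is binary (Kitagawa, 2021). In general, separately sharp bounds need not be jointly sharp (Qi & Xiong, 2026). To our knowledge, neither the resulting loss under a PAG nor the possible shapes of the joint set have been determined. Appendix A credits the techniques we borrow.

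We prove three results.

- **(i)** Under a PAG, interval certificates for single actions are optimal up to a constant that does not grow with the graph (Theorem 1).
- **(ii)** For lotteries there is no such constant, because a PAG can force different confounding patterns to exclude one another (Theorem 2).
- **(iii)** With one known instrument, convexity and Manski's bounds are, up to closure, the only restrictions on the joint set. The construction prescribes the identified set of the whole potential-outcome law (Theorem 3).

## 2 PROBLEM SETUP

The observed variables $(X_1,\dots,X_d,Y)$ have law $p$, and $Y$ is a loss. A structural causal model (SCM) is acyclic and has independent exogenous variables, each of which may feed several mechanisms. Its diagram records the arguments that each mechanism is allowed to use. The diagram determines a maximal ancestral graph (MAG), and there is no selection bias.

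**Assumption 1 (Finite alphabets).** *Each observed variable has a known finite alphabet. The outcome alphabet $\mathcal Y\subset[0,1]$ contains $0$ and $1$. Except in Theorem 3, $p$ is strictly positive.*

**Assumption 2 (Unrestricted actions).** *The action set $\mathbb A$ contains every atomic intervention on every subset of $\{X_1,\dots,X_d\}$, including the empty one.*

**Joint identified set.** Let $\mathbb M\neq\varnothing$ be the class of SCMs that generate $p$ and whose MAG belongs to the given PAG. When a diagram is known, it replaces the PAG in this definition. Write $f_M(a)=\mathbb E_M[Y\mid \mathrm{do}(a)]$ and $f_M^\star=\min_a f_M(a)$. The *joint identified set* is $\{f_M:M\in\mathbb M\}\subseteq[0,1]^{\mathbb A}$. Its coordinatewise infimum and supremum are the sharp bounds $\underline f(a)$ and $\overline f(a)$.

**Two certificates.** The *interval gap* and the *worst-case regret* of an action are

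$$\Gamma(a)=\overline f(a)-\min_{a'}\underline f(a'),\qquad R(a)=\sup_{M\in\mathbb M}\big(f_M(a)-f_M^\star\big).\tag{1}$$

Clearly $R(a)\le\Gamma(a)$. The quantity $\Gamma^\star=\min_a\Gamma(a)$ is PAG-CBO's initial gap $\widetilde R_0$ with sharp population bands. The quantity $R^\star=\min_aR(a)$ is the smallest tolerance at which any valid method can certify an action without experimenting.

## 3 CERTIFICATION: ACTIONS, LOTTERIES, AND KNOWN DIAGRAMS

All proofs are in Appendix B.

### 3.1 Confounding of the outcome

Fix a model $M$, and let $A$ be the set of ancestors of $Y$, including $Y$. Let $T\subseteq A\setminus\{Y\}$ consist of the vertices joined to $Y$ by a bidirected path inside $A$. Put $\Pi=T\cup\mathrm{pa}(T\cup\{Y\})$. This is the parent set of $Y$ in the MAG of $M$. For a set $C$ of variables, define

$$v(C)=\min_c\mathbb E_p[Y\mid C=c].$$

For an action $a$, let $a^-$ be $a$ with its interventions on $T$ removed.

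**Lemma 1 (Actions that avoid $T$).** *Let $S\subseteq T$, possibly empty, have no child in $A\setminus(T\cup\{Y\})$. If $a$ does not intervene on $T$, then $f_M(a)$ is an average of the values $\mathbb E_p[Y\mid \Pi\setminus S=c]$ over configurations $c$ consistent with $a$. In particular, $f_M^\star=v(\Pi)$ when $T=\varnothing$.*

Let $U$ collect the exogenous variables feeding $T\cup\{Y\}$. Call a value $\pi$ of $\Pi$ *natural* for $U$ if each mechanism in $T$, evaluated at $(\pi,U)$, returns its own coordinate of $\pi$. For a $\{0,1\}$-valued function $h$, define $M^h$ by changing only the mechanism of $Y$. It returns its original value when $\pi$ is natural, and $h(\pi)$ otherwise.

**Lemma 2 (Confounding turns loss into regret).** *Let $\mathbb M$ be defined by a PAG, and let $M\in\mathbb M$.*

*(a) Every $M^h$ has the same observational law and the same MAG as $M$.*

*(b) If $T\ne\varnothing$ and every $X_i$ has at least $k\ge3$ values, then for every action $a$,*

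$$\max\{f_M(a),f_M(a^-)\}\le\kappa R(a),\qquad \kappa=\frac{k-1}{k-2}.$$

Part (a) is where structural uncertainty matters. The modification may violate a known diagram, but it never leaves the PAG.

### 3.2 Single actions under a PAG

Let $\Gamma_\Pi(a)$ be the interval gap computed from only those models in $\mathbb M$ with parent set $\Pi$.

**Theorem 1 (Intervals lose at most a factor of three).** *Suppose Assumptions 1–2 hold and every $X_i$ has at least $k\ge3$ values.*

*(a) For every PAG and every action $a$,*

$$R(a)\le\max_\Pi\Gamma_\Pi(a)\le(1+\kappa)R(a).$$

*(b) If the PAG has no bidirected edge, or if all models in $\mathbb M$ have the same $\Pi$, then $\Gamma(a)\le(1+\kappa)R(a)$ for every $a$. Hence*

$$R^\star\le\Gamma^\star\le3R^\star.$$

A PAG without bidirected edges still admits hidden confounders, and $\mathbb M$ includes those models. In case (b), any action that some method certifies at tolerance $\epsilon$ has identification width at most $3\epsilon$.

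### 3.3 Lotteries under a PAG

A *lottery* is a distribution $\rho$ on $\mathbb A$. Its worst-case regret is $R(\rho)=\sup_M\big(\sum_a\rho(a)f_M(a)-f_M^\star\big)$. For $r\ge2$, let $\mathcal G_r$ be the PAG of the directed acyclic graph (DAG) with edges $H\to X_i\to Y$, $i=1,\dots,r$. It has no bidirected edge.

**Theorem 2 (Lotteries can be certified when no action can).** *Let $p>0$ factorize over this DAG. Suppose that $p(X_i=1\mid H)\le\eta$ for every $i$, and that $\mathbb E_p[Y\mid X_1,\dots,X_r]$ is at most $\eta$ when some $X_i=1$ and at least $1-\eta$ otherwise. Then, under $\mathcal G_r$:*

*(a) the uniform lottery over the $r$ actions $\mathrm{do}(X_i=1)$ has $R(\rho)\le 1/r+\eta$;*

*(b) every action has $R(a)\ge1-(r+2)\eta$;*

*(c) over the box $\prod_a[\underline f(a),\overline f(a)]$, every lottery has worst-case regret at least $(1-1/r)\big(1-(r+2)\eta\big)$.*

Any one $X_i$ may be confounded with $Y$, but no two can be at once. A lottery spreads this risk, and intervals cannot record it.

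### 3.4 Joint identified sets under a known diagram

Let $\mathcal H$ be the diagram with edges $Z\to X$, $X\to Y$ and $X\to W$, and one hidden cause of $X$, $Y$ and $W$. Thus $Z$ is an instrument and $W$ is a secondary outcome. The treatment has $K\ge2$ values, with potential outcomes $Y_1,\dots,Y_K$.

Fix a positive rational law $p_0$ of $(X,Y)$. Let $\Lambda(p_0)$ be the set of laws of $(X,Y_1,\dots,Y_K)$ under which $(X,Y_X)\sim p_0$. Their mean vectors $(\mathbb EY_x)_x$ fill *Manski's box*

$$\prod_{x=1}^K\big[\ell_x,\ \ell_x+1-p_0(x)\big],\qquad \ell_x=\sum_yy\,p_0(x,y).\tag{2}$$

**Theorem 3 (Prescribed identified sets).** *Let $\sigma_1,\dots,\sigma_m\in\Lambda(p_0)$ be strictly positive and rational, and let $\nu_j$ be the law of $(Y_1,\dots,Y_K)$ under $\sigma_j$. There are finite alphabets for $Z$ and $W$, and a law $p$ generated by $\mathcal H$, such that:*

*(a) $p(x,y\mid z)=p_0(x,y)$ for every $z$;*

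*(b) the identified set for the law of $(Y_1,\dots,Y_K)$ is exactly $\operatorname{conv}\{\nu_1,\dots,\nu_m\}$.*

With $m=1$, an instrument independent of $(X,Y)$ identifies the entire joint law of the potential outcomes.

**Corollary 1 (Characterization).** *Consider the joint identified sets of $(\mathbb EY_x)_x$ under $\mathcal H$, over all strictly positive laws whose $(X,Y)$-marginal is $p_0$. The Hausdorff closure of this family consists exactly of the nonempty compact convex subsets of the box (2). This remains true if $Z$ is required to be independent of $(X,Y)$.*

## 4 EXAMPLES

**Three values are needed in Theorem 1.** Under the PAG $X\circ\!\!-\!\!\circ Y$, the joint set is the box (2), and the empty action is identified. Let $X=1$ with probability $1/2$, let the other $k-1$ values be equally likely, and let $Y=\mathbf 1\{X\ne1\}$. Then

$$f(1)\in[0,\tfrac12],\qquad f(\varnothing)=\tfrac12,\qquad f(x)\in\big[\tfrac1{2(k-1)},1\big]\quad(x\neq1).$$

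So $\Gamma^\star=1/2$ and $R^\star\le(k-2)/(2(k-1))$. Both quantities are continuous in $p$, so we may pass to nearby positive laws. The best constant in Theorem 1 therefore lies in $[\kappa,1+\kappa]$, and no finite constant works for $k=2$.

**Theorem 1 fails for a known diagram.** In $\mathcal H$, let $X$ be uniform, and let $Y$ be binary and independent of $X$ with mean $1-\eta$, for small rational $\eta$. Apply Theorem 3 with $m=2$, giving the unobserved potential outcomes independent Bernoulli laws, to obtain the segment

$$\{(t-\eta,t,\dots,t):\ 1/K+\eta\le t\le1-\eta\}.$$

Actions that do not set $X$ have response $1-\eta$. Hence $\mathrm{do}(X=1)$ is optimal in every compatible model, with margin $\eta$ over every action that does not set $X=1$. Thus $R^\star=0$, while $\Gamma^\star=1-1/K-2\eta$. The margin survives the perturbation to positive laws in Appendix B.6.

## CONCLUSION AND FUTURE WORK

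In the setting of Theorem 1, a more elaborate certificate can improve on sharp intervals by at most a factor of three. Randomized recommendations and known exclusion restrictions each make the possible gain unbounded.

These are population results, and Theorem 3 uses large alphabets. We have not determined the exact constant in Theorem 1. We also leave open whether grouping by parent set is necessary for PAGs with bidirected edges.

## A CLOSEST APPROACHES

Lemma 1 applies the factorization of Tian & Pearl (2002). The models $M^h$ extend the usual construction attaining Manski's bounds. Which MAG edges can be confounded is governed by Zhang's (2008) notion of visibility, and Bellot (2024) observes that bounding effects under a PAG can require several diagrams. Park & Lee (2026) use graphical dominance between action spaces to sharpen bounds. Randomizing to reduce regret under ambiguity is classical (Manski, 2007).

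Beresteanu et al. (2012) and Song et al. (2024) describe the identified set for a *given* instrumental law, and inequality (4) below is the easy half of that description. Theorem 3 addresses the inverse problem of which sets occur. We do not claim the existence of nonrectangular sets as new. Mealli & Pacini (2013) use secondary outcomes to tighten bounds. Encoding arbitrary polytopes by marginal constraints is an idea we know from De Loera & Onn (2006), whose construction is different.

## B PROOFS

We use the following published facts.

- **F1** (Richardson & Spirtes, 2002). Two vertices are adjacent in the MAG exactly when the diagram has an *inducing path* between them. This is a path whose interior vertices are all colliders and ancestors of an endpoint. A walk with this property contains such a path. Ancestry determines the edge marks. Markov equivalent MAGs have the same adjacencies and unshielded colliders.
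- **F2** (Zhang & Spirtes, 2005). Every MAG has an equivalent MAG that keeps all its directed edges and whose bidirected edges are bidirected throughout the class.
- **F3** (Chickering, 1995). Equivalent DAGs are connected, within their class, by reversals of covered edges. An edge $u\to w$ is covered if $\mathrm{pa}(w)=\mathrm{pa}(u)\cup\{u\}$.

### B.1 Proof of Lemma 1

By the definition of $T$, no variable in $U$ feeds $A\setminus(T\cup\{Y\})$. The law of $A$ under $a$ therefore factors as $Q(y,\pi)\,g_a$. Here $Q(y,\pi)$ is the probability that the mechanisms of $T\cup\{Y\}$, evaluated at $\pi$, return the stated values. The factor $g_a$ is the corresponding probability for the other mechanisms in $A$, after intervention.

The factor $Q$ does not depend on $a$, and $g_a$ involves neither $Y$ nor $S$. So the conditional law of $(S,Y)$ given the other ancestors is $Q/\sum_{s,y}Q$. It depends only on $\Pi\setminus S$ and equals its observational counterpart. Averaging gives the first claim. If $T=\varnothing$, it follows that $f_M\ge v(\Pi)$, and an intervention on $\Pi$ attains this value. ∎

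### B.2 Proof of Lemma 2

**(a)** Without intervention, the value of $\Pi$ is always natural, so $p$ is unchanged. The new edges are of two kinds:

- $w\to Y$ with $w\in\Pi$;
- $w\leftrightarrow Y$, with $w$ in $T$ or sharing an exogenous variable with $T$.

Ancestry is unchanged. For each new edge, the old diagram has a walk from $w$ into $Y$ whose interior vertices are colliders in $T$. For a new bidirected edge, this walk is also into $w$.

An inducing path that uses a new edge contains $Y$. So $Y$, and hence each vertex of $T$, is an ancestor of one of its endpoints. Replacing the new edges by the walks above gives an inducing walk in the old diagram. By F1, the MAG is unchanged.

**(b)** Write $\pi=(t,b)$, where $t$ is the value of $T$. With $F_Y$ the original mechanism of $Y$, put

$$c(\pi)=\mathbb E\big[F_Y(\pi,U)\,\mathbf 1\{\pi\text{ is natural}\}\big]\ge0 .$$

Let $b(t)$ be the random value of $\Pi\setminus T$ under $a^-$ together with $\mathrm{do}(T=t)$. It is independent of $U$. Under $a^-$, we have $T=t$ exactly when $(t,b(t))$ is natural. Hence

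$$f_M(a^-)=\mathbb E\sum_t c(t,b(t)).\tag{3}$$

Also, $f_{M^h}(\mathrm{do}(\Pi=\pi))=c(\pi)$ whenever $h(\pi)=0$.

Suppose first that $a=a^-$, and take $h\equiv0$. Then $f_{M^h}(a)=f_M(a)$. By (3), some $\pi$ has $c(\pi)\le f_M(a)/k$. Thus $R(a)\ge(1-1/k)f_M(a)\ge f_M(a)/\kappa$.

Otherwise $a$ sets some $X\in T$ to a value $x$. Take $h(\pi)=\mathbf 1\{\pi_X=x\}$ and run $M^h$ under $a$. If the value of $\Pi$ is natural, the run also solves the equations of $M$ under both $a$ and $a^-$. If it is not natural, then $Y=1$. Therefore

$$f_{M^h}(a)\ge F:=\max\{f_M(a),f_M(a^-)\}.$$

At least $k-1$ terms of (3) have $t_X\ne x$. So some $\pi$ with $h(\pi)=0$ has $c(\pi)\le F/(k-1)$. It follows that $R(a)\ge F-F/(k-1)=F/\kappa$. ∎

### B.3 Proof of Theorem 1

**Part (a).** The lower bound is immediate. Fix $\Pi$. If every model with this parent set has $T=\varnothing$, they all have optimum $v(\Pi)$, and so $\Gamma_\Pi(a)\le R(a)$.

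Otherwise some such model $M'$ has $T\ne\varnothing$. Lemmas 1 and 2 give $v(\Pi)\le f_{M'}(a^-)\le\kappa R(a)$. Now let $M$ be any model with parent set $\Pi$.

- If its set $T$ is nonempty, then $f_M(a)\le\kappa R(a)$ by Lemma 2.
- If it is empty, then $f_M(a)\le R(a)+v(\Pi)\le(1+\kappa)R(a)$.

Responses are nonnegative, so $\Gamma_\Pi(a)\le(1+\kappa)R(a)$.

**Part (b).** If only one parent set occurs, part (a) applies. So assume that the PAG has no bidirected edge and that its MAGs do not all give $Y$ the same parents. Let $\mathcal M$ be any of these MAGs, with parent set $\Pi$. By the two cases above, it suffices to prove $v(\Pi)\le\kappa R(a)$.

*Models from DAGs.* For a DAG $D$ in the class, put

$$T_D=\{s\in\mathrm{pa}_D(Y):\mathrm{pa}_D(s)\subseteq\mathrm{pa}_D(Y)\}.$$

The law $p$ factorizes over $D$. Realize it with private noises, and let $Y$ also take the noise of each $s\in T_D$ as an argument. Call this model $M_D$.

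A collider path through a new edge $s\leftrightarrow Y$ lies among the ancestors of $Y$. It can therefore be inducing only if $Y$ is an endpoint. It is then $s\leftrightarrow Y$ or $w\to s\leftrightarrow Y$, and its other endpoint is already a parent of $Y$. So $M_D$ has MAG $D$, belongs to $\mathbb M$, and has $T=T_D$.

We will find $D$ with $T_D\neq\varnothing$ and $\Pi\subseteq\mathrm{pa}_D(Y)$ such that $S=\mathrm{pa}_D(Y)\setminus\Pi$ satisfies

$$S\subseteq T_D,\qquad \mathrm{ch}_D(S)\cap\mathrm{an}_D(Y)\subseteq T_D\cup\{Y\}.\tag{$*$}$$

Lemmas 1 and 2 then give $v(\Pi)\le f_{M_D}(a^-)\le\kappa R(a)$, as required.

*A DAG satisfying $(*)$.* By F2, the class contains a DAG $D$ that keeps all directed edges of $\mathcal M$. Every edge $u\to w$ of $D$ has an arrowhead at $w$ in $\mathcal M$. Each $s\in S$ has $s\leftrightarrow Y$ in $\mathcal M$, so it is not an ancestor of $Y$ there.

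Let $s\in S$ and let $w\to s$ in $D$. The triple $w,s,Y$ is a collider in $\mathcal M$ but not in $D$. So it is shielded, and $w\to Y$ in $D$ by acyclicity. This proves $S\subseteq T_D$.

Suppose that $s\in S$ has a child in $\mathrm{an}_D(Y)\setminus(T_D\cup\{Y\})$. Let $b$ be the last such child in a topological order.

*Case 1: $b$ is a parent of $Y$ in $D$.* Then $b$ has a parent $w$ that is not adjacent to $Y$. The unshielded triple $w,b,Y$ forces $b\to Y$ in $\mathcal M$, and hence $s\leftrightarrow b$ in $\mathcal M$. Any set separating $w$ from $Y$ in $D$ contains $b$. Because of the path $w\to b\leftarrow s\to Y$, it also contains $s$. It therefore opens the collider path $w,b,s,Y$ in $\mathcal M$, contradicting equivalence.

*Case 2: $b$ is not a parent of $Y$ in $D$.* Take a shortest directed path $b\to w_1\to\dots\to Y$ in $D$. We have $w_1\notin T_D\cup\{Y\}$, so the choice of $b$ implies that $s$ is not adjacent to $w_1$. Every consecutive triple on $s,b,w_1,\dots,Y$ is thus an unshielded noncollider. It follows that $b\to w_1\to\dots\to Y$ in $\mathcal M$. The unshielded noncollider $Y,s,b$ gives $s\to b$ in $\mathcal M$. So $s$ is an ancestor of $Y$ in $\mathcal M$, a contradiction.

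This proves $(*)$, and we are done if $T_D\ne\varnothing$.

*The case $T_D=\varnothing$.* Now $S=\varnothing$ and $\mathrm{pa}_D(Y)=\Pi$. In any DAG $E$, the tail of a covered edge into $Y$ lies in $T_E$. Suppose that $T_E=\varnothing$ for every DAG $E$ in the class. By F3, all these DAGs would give $Y$ the same parents. By the previous step, so would all the MAGs, contrary to assumption.

We may therefore follow covered reversals from $D$ to the first DAG $D'$ with $T_{D'}\ne\varnothing$. Only the last reversal can change the parents of $Y$. If it does not, $(*)$ holds for $D'$ with $S=\varnothing$. If it does, it adds one parent $X$, with $X\to Y$ covered. Then $X\in T_{D'}$, and acyclicity rules out any other directed path from $X$ to $Y$. So $(*)$ holds for $D'$ with $S=\{X\}$. ∎

### B.4 Proof of Theorem 2

Consider any compatible model. In its MAG, all edges at $Y$ point into $Y$. The vertex $H$ is a noncollider between any two $X_i$, so $H\to X_i$ for all but at most one $i$. If the edge between $H$ and $X_i$ points into $X_i$, the unshielded noncollider $H,X_i,Y$ gives $X_i\to Y$. Otherwise $X_i\to H$, and $X_i$ is an ancestor of $Y$ through another $X_j$. Hence $\Pi=\{X_1,\dots,X_r\}$.

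If $H\to X_i$, an inducing path between them points into $X_i$. Were $X_i\in T$, this path would extend to an inducing walk from $H$ to $Y$, which are not adjacent. So $|T|\le1$. By Lemma 1, at least $r-1$ of the actions $\mathrm{do}(X_i=1)$ have response at most $\eta$. This proves (a), and it shows that $f_M^\star\le\eta$ in every model.

Now fix an action $a$. If it sets some $X_i=1$, let $D$ be the DAG obtained by reversing $H\to X_i$, so that $T_D=\{X_i\}$. In $M_D^h$ with $h\equiv1$, the response is at least $p(X_i\ne1)\ge1-\eta$. If $a$ sets no $X_i$ to $1$, use the unconfounded model on the original DAG. Some $X_i$ then equals $1$ with probability at most $r\eta$. In both cases $\overline f(a)\ge1-(r+1)\eta$, which proves (b).

A lottery gives probability at most $1/r$ to some action $\mathrm{do}(X_j=1)$. Put that action at its lower bound, which is at most $\eta$, and all others at their upper bounds. This proves (c). ∎

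### B.5 Proof of Theorem 3

Let $O$ be the alphabet of $(Y,W)$. A *type* $\omega\in O^K$ lists the potential values of $(Y,W)$, and it *carries* the $K$ *records* $(x,\omega_x)$. A law $\mu$ on types *generates* a law on records if the latter arises by splitting each mass $\mu(\omega)$ among the records that $\omega$ carries.

The treatment may depend arbitrarily on $Z$ and the hidden cause. So $\mu$ is the type law of a compatible model exactly when it generates every $p(\cdot\mid z)$. For a box $B=\prod_xB_x\subseteq O^K$, call $(x,o)$ a *record of $B$* if $o\in B_x$. Types in $B$ carry only such records, so every compatible $\mu$ satisfies

$$\mu(B)\le p(\text{records of }B\mid z)\quad\text{for all }z.\tag{4}$$

We construct laws $\mu_1,\dots,\mu_m$ and then use (4) to exclude everything except their mixtures.

**Step 1: the laws $\mu_j$.** For small rational $\delta>0$, write $\sigma_j=(1-\delta)\sigma_j'+\delta\sigma_1$ with $\sigma'_j\in\Lambda(p_0)$. Let $N$ be a common denominator of the $\sigma'_j$. For $i\le N$, choose pairs $(x_i,y_i)$ and vectors $y^{ij}\in\mathcal Y^K$ with $y^{ij}_{x_i}=y_i$, such that $(x_i,y^{ij})_{i\le N}$ has empirical law $\sigma'_j$ for each $j$.

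Let $n>2mN$ be large. Implied constants below do not depend on $n$. The values of $W$ are the triples in $[N]\times\{0,\dots,m\}\times\mathbb Z_n$, together with $n$ *reserve* values. The *anchor* $\alpha(i,s)$ is the record with treatment $x_i$, outcome $y_i$ and $W=(i,0,s)$. For $j\in[m]$, the types of *colour* $j$ are of two kinds.

- **Main types.** For each $i$ and $s,t\in\mathbb Z_n$, one type carries $\alpha(i,s)$ and has value $(y^{ij}_x,(i,j,t))$ at every $x\ne x_i$.
- **Bridges.** For $i<i'$ with $x_i\ne x_{i'}$, each $s$, and $s'\in\{s+2j,s+2j+1\}$, one type carries $\alpha(i,s)$ and $\alpha(i',s')$. It has value $(0,(i,j,s))$ at all other treatments.

Two anchors share at most one bridge, and the bridges of each single colour connect all anchors. Each record is carried by $O(1)$ bridges. An anchor and any other record are carried together by $O(1)$ coloured types.

Give each coloured type weight $\theta=(1-\delta)/(Nn^2)$. The bridges of one colour project to a measure $\beta$ on $\mathcal Y^K$. This measure has mass $O(1/n)$ and does not depend on the colour. Let $\psi$ be uniform on the vectors of $K$ values of $W$ that contain a reserve value. Define

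$$\varphi=(\delta\nu_1-\beta)\otimes\psi,\qquad \mu_j=\varphi+\theta\,\mathbf 1_{\text{colour }j}.$$

For large $n$, the measure $\varphi$ is $\Theta(n^{-K})$ on each type containing a reserve value, and it vanishes elsewhere. Each $\mu_j$ is a probability law with projection $\nu_j$.

**Step 2: enforcing an inequality.** Call a box $B$ a *test* if its sides have at most $m$ elements, one side is a singleton, and $\mu_j(B)=c_B$ does not depend on $j$. We claim that some law $p_B$ on records has $(X,Y)$-marginal $p_0$, gives total mass $c_B$ to the records of $B$, and is generated by every $\mu_j$.

*Default splitting.* Send each coloured type to an anchor that it carries. Split the mass of $\varphi$ among treatments in proportions $\sigma_1(x\mid y_1,\dots,y_K)$. Let $q$ be the record law obtained in this way from the main types of one colour and from $\delta\nu_1\otimes\psi$. It does not depend on the colour, has marginal $p_0$, and is $O(1/n)$ at each record. The default splitting of $\mu_j$ differs from $q$ by $O(n^{-2})$ at each record.

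*Rerouting.* Send every type in $B$ to the record of a fixed singleton side. If a type outside $B$ sends mass to a record of $B$, redirect that mass to one of its other records that is not a record of $B$. The singleton record now has mass $c_B=O(n^{-2})$, and the other records of $B$ have none. Each remaining record changes by $O(n^{-2})$. For coloured types this follows from the counts in Step 1. For $\varphi$ it holds because the types carrying two given records have mass $O(n^{-2})$.

*The target.* On the records of $B$, give $p_B$ the masses just described. Elsewhere start from $q$, and restore each marginal $p_0(x,y)$ by spreading the $O(1/n)$ discrepancy evenly over the $\Theta(n)$ remaining records with that $(x,y)$. Let $e$ be $p_B$ minus the rerouted law of $\mu_j$. Then $e$ vanishes on the records of $B$, sums to zero, and is $O(n^{-2})$ pointwise.

*Absorbing the error.* Let $O_x^*$ be the set of elements of $O\setminus B_x$ that have a reserve value. Index treatments cyclically. For each $(x,o)$ with $o\notin B_x$, shift the signed mass $e(x,o)$ from treatment $x+1$ to treatment $x$. Spread this shift evenly over the $\Theta(n^{K-1})$ types with $\omega_x=o$ and $\omega_{x'}\in O^*_{x'}$ for all $x'\neq x$.

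These shifts add $e$ to the record law. They also remove $E_x=\sum_oe(x,o)=O(1/n)$ uniformly from the records $(x+1,o')$ with $o'\in O^*_{x+1}$. Return the mass $E_x$ to treatment $x+1$, spread evenly over the types in $\prod_{x'}O^*_{x'}$. Since $\sum_xE_x=0$, no type changes its total mass.

Every type involved was sending $\Theta(n^{-K})$ to each treatment, and these amounts change by $O(n^{-K-1})$. They remain positive for large $n$, uniformly over tests. This proves the claim.

Now let $Z$ be uniform on the set of all tests, with $p(\cdot\mid Z=B)=p_B$. Then (a) holds, and every mixture of the $\mu_j$ is compatible. By (4), every compatible $\mu$ satisfies $\mu(B)\le c_B$ for every test $B$.

**Step 3: only mixtures remain.** Each uncoloured singleton is a test, so $\mu(\omega)\le\varphi(\omega)$ for every uncoloured type $\omega$.

A *rainbow* is a set of $m$ types with a common anchor, one of each colour, at most one of which is a bridge. The smallest box containing a rainbow has $\varphi$-mass zero. It also contains no other coloured type:

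- A bridge in the box is determined by its two anchors, so it is the rainbow's bridge.
- A main type of colour $j$ in the box must take all its non-anchor records from the rainbow's type of colour $j$, so it equals that type.

The box is therefore a test with $c_B=\theta$, and every rainbow has $\mu$-mass at most $\theta$.

Every rainbow belongs to a partition of the coloured types into rainbows. To see this, assign all bridges to their first anchors, or all to their second, as the given rainbow requires. Each anchor then has $n$ main types of each colour. It also has the same number of bridges of each colour, and this number is at most $2N$. Since $n>2mN$, we can complete each bridge with main types and group the remaining main types, while keeping the given rainbow.

Sum the inequalities over such a partition and over the uncoloured singletons. Both sides total one, so every inequality is an equality. Thus $\mu=\varphi$ on uncoloured types, and every rainbow has mass exactly $\theta$.

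Two types of one colour with a common anchor can be completed to rainbows by the same $m-1$ main types. They therefore have equal mass. The bridges connect all anchors, so all types of colour $j$ have a common mass $\lambda_j\theta$. Any rainbow gives $\sum_j\lambda_j=1$. Hence $\mu=\sum_j\lambda_j\mu_j$, and projecting proves (b). ∎

### B.6 Proof of Corollary 1

The compatible type laws form a polytope, so each joint identified set is a compact convex subset of (2). Hausdorff limits retain these properties.

Conversely, positive rational laws are dense in $\Lambda(p_0)$. Theorem 3 therefore approximates every nonempty compact convex subset of (2), with $Z$ independent of $(X,Y)$.

To make $p$ positive, mix each $p(\cdot\mid z)$, with weight $\zeta$, with the law under which $(X,Y)\sim p_0$ and $W$ is independent and uniform. Let $\mu_0$ be $\nu_1$ with independent uniform values of $W$. If $\mu$ is compatible with $p$, then $(1-\zeta)\mu+\zeta\mu_0$ is compatible with the perturbed law. Since splittings range over a compact set, every limit of compatible laws as $\zeta\to0$ is compatible with $p$. The identified sets thus converge in Hausdorff distance. ∎
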